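\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{apptheorem}{Theorem}[section]
\newtheorem{applemma}{Lemma}[section]

\title{On the exact asymptotics of the SAGA algorithm\\ with decreasing step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central limit theorem of Bercu, Fredes and Gbaguidi has a null covariance matrix for the SAGA algorithm, so it does not identify the order of the error. We determine this order and the fluctuations around it. For the step $c/n$, a run which converges to a nondegenerate minimizer $x^*$ without stopping there satisfies $n^{c\mu}(X_n-x^*)\to W$ almost surely, where $W\neq0$ is an eigenvector of the Hessian with eigenvalue $\mu$. If the terms of the sum are smooth and their Hessians have no nontrivial common invariant subspace, then $\mu$ is the smallest eigenvalue, whatever the starting point. We then prove a nondegenerate central limit theorem, generically at the scale $n^{-c\mu-3/2}$, with an explicit covariance. No lower bound on $c\mu$ is required. These results extend to the steps $c/n^\alpha$ with $\alpha>1/4$, and the threshold $1/4$ is sharp.
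\end{abstract}

\section{Introduction}

Consider the finite-sum problem
\begin{equation}\tag{$\mathcal P$}
\min_{x\in\R^d}f(x),\qquad f(x)=\frac1N\sum_{k=1}^Nf_k(x),\qquad N\geqslant2.
\end{equation}
The SAGA algorithm of \citet{defazio} stores one past gradient of each $f_k$. Let $(U_n)$ be independent uniform indices in $\{1,\dots,N\}$, independent of the initial points $X_0,X_1$. For $n\geqslant1$, the update is
\begin{equation}\label{saga}\tag{SAGA}
X_{n+1}=X_n-\gamma_n\Big(\nabla f_{U_{n+1}}(X_n)-\nabla f_{U_{n+1}}(\phi_{n,U_{n+1}})+\frac1N\sum_{k=1}^N\nabla f_k(\phi_{n,k})\Big).
\end{equation}
Here $\phi_{1,k}=X_0$, and $\phi_{n+1,k}$ equals $X_n$ if $U_{n+1}=k$ and $\phi_{n,k}$ otherwise. Throughout the paper,
\[
\gamma_n=\frac c{n^\alpha},\qquad c>0,\quad 0<\alpha\leqslant1.
\]

\citet{bfg} studied the $\lambda$-SAGA algorithm, in which the two stored terms are multiplied by $\lambda\in[0,1]$. They proved that $X_n$ converges almost surely to the equilibrium $x^*$ under the Robbins--Monro conditions, which here mean $\alpha>1/2$. When $\gamma_n=1/n$ and the smallest eigenvalue $\rho$ of $H=\nabla^2f(x^*)$ exceeds $1/2$, they also obtained
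\begin{equation}\label{oldclt}
\sqrt n\,(X_n-x^*)\overset{\mathcal L}{\longrightarrow}\cN_d\big(0,(1-\lambda)^2\Sigma_0\big),
\end{equation}
where $\Sigma_0$ is the asymptotic covariance of stochastic gradient descent. For SAGA itself, $\lambda=1$, and \eqref{oldclt} only says that the error is $o(n^{-1/2})$ in probability.

\medskip
\noindent\textbf{Our contributions.}

\smallskip
\noindent We settle four questions which this leaves open for SAGA.
\begin{enumerate}[label=(\alph*)]
\item \emph{What is the exact rate?} Theorem \ref{th:rate} gives an almost sure equivalent of $X_n-x^*$ with a nonzero coefficient. For the step $c/n$, the rate is $n^{-c\mu}$ for some eigenvalue $\mu$ of $H$. The condition $\rho>1/2$ is removed.
\item \emph{Which eigenvalue occurs?} Theorem \ref{th:select} shows that $\mu=\rho$ under an irreducibility condition, with no genericity assumption on the starting point.
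\item \emph{Is there a nondegenerate central limit theorem?} Theorem \ref{th:clt} provides one, with an explicit covariance, for $1/4<\alpha\leqslant1$.
\item \emph{How slowly may the step decrease?} Theorem \ref{th:slow} shows that for $\alpha\leqslant1/4$ and a simple eigenvalue, no deterministic normalization gives a nonzero almost sure limit. The error has log-normal fluctuations instead.
\end{enumerate}
For $\alpha>1/2$, the exponent in (a) is obtained under weaker hypotheses than Assumptions 1--4 of \citet{bfg}. The finer statements use additional smoothness near $x^*$.

\medskip
\noindent\textbf{Organization of the paper.}

\smallskip
\noindent Section \ref{sec:related} reviews earlier work, and Section \ref{sec:frame} gives the assumptions and the key estimate on the noise. The four theorems are in Section \ref{sec:main}. Section \ref{sec:logistic} applies them to logistic regression. The longer proofs are in the appendices.

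\section{Related work}\label{sec:related}

Most of the theory of SAGA concerns constant steps. Linear convergence was proved by \citet{defazio}, and almost sure convergence and local behavior were studied by \citet{poon}. A recent unified analysis is given by \citet{zhu}. For decreasing steps, the closest work is \citet{bfg}, which also contains bounds of order $n^{-p\alpha}$ on $\E\|X_n-x^*\|^{2p}$. We know of no earlier exact equivalent or nondegenerate limit law for SAGA with decreasing step.

The general theory of stochastic approximation \citep{duflo,pelletier,zhang} is designed for noise whose covariance does not vanish in the limit. For the step $1/n$ and $\rho<1/2$, Theorem 2.2 of \citet{zhang} gives an almost sure expansion of order $n^{-\rho}$, but does not assert that the coefficient is nonzero. For $\rho>1/2$, his Theorem 2.3 leads to \eqref{oldclt}. \citet{lei} prove central limit theorems when the variance is reduced by growing batches. Continuous-time models with delay for the related SVRG method appear in \citet{orvieto} and \citet{ztd}. The dominance of the slowest direction was studied for the randomized Kaczmarz method by \citet{steinerberger}.

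Several of our tools are classical. The first part of Theorem \ref{th:rate} is a Perron-type theorem. For deterministic delay equations, such theorems leave open the possibility of abnormally fast ``small solutions'' \citep{pituk}, which we exclude by using the random indices. Theorem \ref{th:select} is related to the avoidance of unstable equilibria \citep{pemantle,brandiere}. Those results require the noise to excite an unstable direction, whereas here it may reach that direction only through a chain of other directions. We also use the Lyapunov--Perron method \citep{coppel}, the idea of shadowing an algorithm by a deterministic trajectory \citep{benaim}, and the idea of a central limit theorem for martingale tails \citep{heyde}.

\section{The SAGA algorithm near an equilibrium}\label{sec:frame}

The functions $f_k$ are differentiable and $f$ is continuously differentiable. We fix a point $x^*$ with $\nabla f(x^*)=0$ and write $h_k(x)=\nabla f_k(x)-\nabla f_k(x^*)$. Replacing each $\nabla f_k$ by $h_k$ does not change \eqref{saga}. Our assumptions are local.

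\begin{assumption}\label{as1}
There is $L>0$ such that $\|h_k(x)\|\leqslant L\|x-x^*\|$ for all $k$ and all $x$ near $x^*$. The map $\nabla f$ is differentiable at $x^*$, and its derivative $H$ is positive definite.
\end{assumption}

\begin{assumption}\label{as2}
Each $f_k$ is of class $C^2$ near $x^*$, and $\|\nabla^2f(x)-H\|=O(\|x-x^*\|^\beta)$ as $x\to x^*$, for some $\beta\in(0,1]$. We write $H_k=\nabla^2f_k(x^*)$.
\end{assumption}

Let $\rho=\rho_1<\dots<\rho_J$ be the distinct eigenvalues of $H$, and let $P_1,\dots,P_J$ be the orthogonal projections onto the eigenspaces. For $\theta>0$, put
\[
s_n=\sum_{m<n}\gamma_m,\qquad \pi_n(\theta)=\prod_{m<n,\ \theta\gamma_m<1}(1-\theta\gamma_m).
\]
Then $\log\pi_n(\theta)\sim-\theta s_n$. Up to a positive constant, $\pi_n(\theta)$ is equivalent to $n^{-c\theta}$ if $\alpha=1$, and to $\exp(-c\theta n^{1-\alpha}/(1-\alpha))$ if $1/2<\alpha<1$.

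We describe the algorithm on the event
\[
\cE=\{X_n\to x^*\}\cap\{X_n\neq x^*\text{ for infinitely many }n\}.
\]
Any other run converging to $x^*$ is eventually equal to $x^*$. Convergence has probability one under the hypotheses of Theorem 1 of \citet{bfg} when $\alpha>1/2$, and under those of Lemma \ref{lem:conv} for every $\alpha$.

Let $\F_n=\sigma(X_0,X_1,U_2,\dots,U_n)$ and $\Delta_{n,k}=h_k(X_n)-h_k(\phi_{n,k})$. Then
\begin{equation}\label{rec}
X_{n+1}=X_n-\gamma_n\big(\nabla f(X_n)+\varepsilon_{n+1}\big),\qquad
\varepsilon_{n+1}=\sum_{k=1}^N\Big(\one_{\{U_{n+1}=k\}}-\frac1N\Big)\Delta_{n,k},
\end{equation}
and $\E[\varepsilon_{n+1}|\F_n]=0$. Define the \emph{age} of the $k$-th stored point by $a_{1,k}=1$ and $a_{n+1,k}=1+a_{n,k}\one_{\{U_{n+1}\neq k\}}$, so that $\phi_{n,k}=X_{n-a_{n,k}}$. For integers $t\geqslant 0$ we have $\Pb(a_{n,k}>t)\leqslant(1-1/N)^t$. By the Borel--Cantelli lemma, almost surely,
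\begin{equation}\label{age}
\max_ka_{n,k}\leqslant\ell_n:=2N\log n\qquad\text{for all large }n.
\end{equation}

The next lemma compares the noise with the current error. Constants in almost sure estimates may depend on the outcome.

\begin{lemma}\label{lem:key}
Under Assumption \ref{as1}, almost surely on $\cE$, we have $X_n\neq x^*$ for all large $n$ and $\max_k\|\Delta_{n,k}\|=O(\|X_n-x^*\|)$. If Assumption \ref{as2} also holds, then for every $k$, almost surely on $\cE$,
\begin{align}
X_n-\phi_{n,k}&=-\gamma_na_{n,k}\big(H(X_n-x^*)+o(\|X_n-x^*\|)\big),\label{key1}\\
\Delta_{n,k}&=-\gamma_na_{n,k}\big(H_kH(X_n-x^*)+o(\|X_n-x^*\|)\big).\label{key2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

In all proofs we translate the origin so that $x^*=0$, and we write $R(x)=\nabla f(x)-Hx$.

\section{Main results}\label{sec:main}

We begin with the almost sure behavior of the error, then study its fluctuations, and end with the slowly decreasing steps.

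\subsection{Exact almost sure rates}

\begin{theorem}\label{th:rate}
Suppose that Assumption \ref{as1} holds, together with Assumption \ref{as2} if $\alpha\leqslant1/2$.
\begin{enumerate}[label=(\roman*)]
\item Up to a null set, $\cE$ is the disjoint union of events $\cE_\mu$, indexed by the eigenvalues $\mu$ of $H$, such that on $\cE_\mu$
\begin{equation}\label{lograte}
\lim_{n\to\infty}\frac{\log\|X_n-x^*\|}{s_n}=-\mu,
\end{equation}
and the distance from $(X_n-x^*)/\|X_n-x^*\|$ to $\ker(H-\mu I)$ tends to zero.
\item If Assumption \ref{as2} holds and $\alpha>1/4$, there is a random vector $W$ such that, almost surely on $\cE_\mu$,
\begin{equation}\label{equiv}
\lim_{n\to\infty}\frac{X_n-x^*}{\pi_n(\mu)}=W,\qquad W\neq0,\qquad HW=\mu W.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u_n=X_n/\|X_n\|$ and $\xi_{n+1}=-\gamma_n\varepsilon_{n+1}/\|X_n\|$, where undefined expressions are set to zero. The vector $\xi_{n+1}$ is conditionally centered. Its norm is at most the $\F_n$-measurable quantity
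\[
d_n=2\gamma_n\max_k\|\Delta_{n,k}\|/\|X_n\|.
\]
We work on $\cE$, with $n$ large. Lemma \ref{lem:key} and \eqref{age} give $d_n=O(\gamma_n)$, and $d_n=O(\gamma_n^2\log n)$ under Assumption \ref{as2}. By \eqref{rec},
\[
X_{n+1}/\|X_n\|=u_n-\gamma_nHu_n+\xi_{n+1}+o(\gamma_n).
\]
For a smooth function $\Phi$ on $\R^d\setminus\{0\}$, Taylor's formula therefore yields
\begin{equation}\label{taylor}
\Phi(X_{n+1}/\|X_n\|)-\Phi(u_n)=-\gamma_n\langle\nabla\Phi(u_n),Hu_n\rangle+o(\gamma_n)+\vartheta_{n+1},
\end{equation}
where $\sum\vartheta_n$ converges. Indeed, if $\alpha>1/2$, take $\vartheta_{n+1}=\langle\nabla\Phi(u_n),\xi_{n+1}\rangle$ and apply Theorem \ref{th:mart}. If $\alpha\leqslant1/2$, then $\xi_{n+1}=o(\gamma_n)$ and we take $\vartheta_{n+1}=0$.

Fix $i<J$, let $Q=P_1+\dots+P_i$, and choose $\Phi(x)=\|Qx\|^2/\|x\|^2$. For a unit vector $u$,
\[
-\langle\nabla\Phi(u),Hu\rangle=2\sum_{j\leqslant i<l}(\rho_l-\rho_j)\|P_ju\|^2\|P_lu\|^2\geqslant2(\rho_{i+1}-\rho_i)\Phi(u)(1-\Phi(u)).
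\]
Hence $q_n=\Phi(u_n)+\sum_{m>n}\vartheta_m$ has increments tending to zero and satisfies
\[
q_{n+1}-q_n\geqslant2(\rho_{i+1}-\rho_i)\gamma_nq_n(1-q_n)+o(\gamma_n).
\]
Suppose that $\limsup q_n>0$, and let $\epsilon>0$ be small. At late times, $q_n$ increases by at least a fixed multiple of $\gamma_n$ whenever it lies in $[\epsilon,1-\epsilon]$. Since $\sum\gamma_n=\infty$, it exceeds $1-\epsilon$ at some late time, and it stays above $1-2\epsilon$ afterwards. Thus $\|Qu_n\|$ tends to $0$ or to $1$.

This holds for every $i<J$, so $\|P_iu_n\|\to1$ for exactly one $i\leqslant J$. We define $\cE_{\rho_i}$ as the part of $\cE$ on which this happens. Summing \eqref{taylor} with $\Phi(x)=\log\|x\|$ gives \eqref{lograte}.

For (ii), work on $\cE_\mu$. Let $P$ be the projection associated with $\mu$, and put $M_n=PX_n/\pi_n(\mu)$. Since $R(x)=O(\|x\|^{1+\beta})$,
\begin{equation}\label{Mn}
M_{n+1}=M_n+\|M_n\|(\xi'_{n+1}+r_n),\qquad \xi'_{n+1}=\frac{P\xi_{n+1}}{(1-\mu\gamma_n)\|Pu_n\|},
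\end{equation}
with $r_n=O(\gamma_n\|X_n\|^\beta)$. By \eqref{lograte}, $\sum\|r_n\|<\infty$. Since $\alpha>1/4$, we also have $\sum d_n^2<\infty$. Now
\[
\log\|M_{n+1}\|-\log\|M_n\|=\big\langle M_n/\|M_n\|,\xi'_{n+1}\big\rangle+O(d_n^2+\|r_n\|).
\]
Theorem \ref{th:mart} shows that $\|M_n\|$ has a finite positive limit. A second application shows that $\sum\|M_n\|\xi'_{n+1}$ converges. By \eqref{Mn}, $M_n$ converges to a nonzero vector $W$ in the range of $P$. As $(I-P)X_n=o(\|PX_n\|)$, this proves \eqref{equiv}.
\end{proof}

\begin{remark}
Assumptions 3 and 4 of \citet{bfg} imply Assumption \ref{as1}. For $\gamma_n=1/n$, part (i) says that a convergent run either stops at $x^*$ or satisfies $\|X_n-x^*\|=n^{-\mu+o(1)}$ with $\mu\geqslant\rho$. This contains the case $\lambda=1$ of \eqref{oldclt}, with almost sure convergence in place of convergence in law.
\end{remark}

Gradient descent can follow a faster eigenvalue than $\rho$ from special starting points. For SAGA, this requires an algebraic obstruction.

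\begin{theorem}\label{th:select}
Suppose that Assumption \ref{as1} holds and that each $f_k$ is of class $C^\infty$ near $x^*$. Let $0<\alpha\leqslant1$. If $\Pb(\cE_\mu)>0$, there is a nonzero subspace $V$, invariant under $H_1,\dots,H_N$, such that $\mu$ is the smallest eigenvalue of the restriction of $H$ to $V$.

In particular, if the only common invariant subspaces of $H_1,\dots,H_N$ are $\{0\}$ and $\R^d$, then $\cE=\cE_\rho$ almost surely, for every initial condition.
\end{theorem}
\begin{proof}
See Appendix \ref{app:select}.
\end{proof}

The obstruction does occur. If the $f_k$ are quadratic, $V$ is a common invariant subspace and $X_0,X_1\in x^*+V$, then the algorithm never leaves $x^*+V$.

\subsection{Asymptotic normality}

We say that $Z_n\to\cN_d(0,S)$ \emph{stably on} an event $A$, where the matrix $S$ may be random, if
\[
\E\big[Y\one_Ae^{\mathrm i\langle u,Z_n\rangle}\big]\longrightarrow\E\big[Y\one_Ae^{-u^TSu/2}\big]
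\]
for every $u\in\R^d$ and every bounded random variable $Y$. For $w\in\R^d$, define
\begin{equation}\label{Lambda}
\Lambda(w)=\frac{2N-1}2\bigg(\frac{2N-1}N\sum_{k=1}^N(H_kHw)(H_kHw)^T-N(H^2w)(H^2w)^T\bigg).
\end{equation}
Given an eigenvalue $\mu$, put
\[
\kappa_i=c(\rho_i-\mu)-\tfrac32\one_{\{\alpha=1\}},\qquad
\Pi=\sum_{\kappa_i=0}P_i,\qquad
\Sigma(w)=c^4\sum_{\kappa_i\kappa_j>0}\frac{P_i\Lambda(w)P_j}{|\kappa_i+\kappa_j|}.
\]
If $\alpha<1$, then $\Pi$ is the projection onto $\ker(H-\mu I)$. If $\alpha=1$, then $\Pi=0$ unless $\mu+3/(2c)$ is an eigenvalue. Finally, let
\[
v_n=\sqrt{4\alpha-1}\;n^{2\alpha-1/2}\quad\text{if }1/4<\alpha<1,\qquad v_n=\frac{n^{3/2}}{\sqrt{\log n}}\quad\text{if }\alpha=1.
\]

\begin{theorem}\label{th:clt}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $1/4<\alpha\leqslant1$. Let $\mu$ be an eigenvalue of $H$. There is a random sequence $(x_n)$ such that, stably on $\cE_\mu$,
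\begin{align}
\frac{n^{3\alpha/2}}{\pi_n(\mu)}(I-\Pi)(X_n-x_n)&\longrightarrow\cN_d\big(0,\Sigma(W)\big),\label{clt1}\\
\frac{v_n}{\pi_n(\mu)}\,\Pi(X_n-x_n)&\longrightarrow\cN_d\big(0,c^4\,\Pi\Lambda(W)\Pi\big).\label{clt2}
\end{align}
The centering can be chosen as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<1$, one can take $x_n=x^*+\pi_n(\mu)W$. This choice is also valid if $\alpha=1$, $c\beta\mu>3/2$ and $H$ has no eigenvalue in $(\mu,\mu+3/(2c)]$.
\item If $\alpha=1$, one can always take a gradient descent trajectory: $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$ for all large $n$, almost surely on $\cE_\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

\begin{remark}
The two limits never vanish together. The vector $H^2w$ is the mean of the vectors $H_kHw$, so Jensen's inequality gives
\begin{equation}\label{pos}
\Lambda(w)\succeq\frac{(2N-1)(N-1)}{2N}\sum_{k=1}^N(H_kHw)(H_kHw)^T\succeq\frac{(2N-1)(N-1)}2(H^2w)(H^2w)^T.
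\end{equation}
The limiting variance in the direction $W$ is therefore positive, in \eqref{clt1} if $\alpha=1$ and in \eqref{clt2} if $\alpha<1$.
\end{remark}

\begin{remark}
Let $\gamma_n=c/n$. Suppose that $\Pb(\cE_\rho)=1$, that $\rho$ is simple with unit eigenvector $v$, and that $\rho+3/(2c)$ is not an eigenvalue. Then $\Sigma(W)=\|W\|^2\Sigma(v)$, and stable convergence gives a limit with deterministic covariance:
\[
n^{3/2}\,\frac{X_n-x_n}{\|X_n-x^*\|}\overset{\mathcal L}{\longrightarrow}\cN_d\big(0,\Sigma(v)\big).
\]
Thus SAGA follows a single gradient descent trajectory with a relative error of order $n^{-3/2}$.
\end{remark}

\subsection{Slowly decreasing steps}

Put $t_n=\sum_{m<n}\gamma_m^4$, which diverges exactly when $\alpha\leqslant1/4$. In that case, let $n^+$ be the first integer such that $t_{n^+}\geqslant t_n+1$.

\begin{theorem}\label{th:slow}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $0<\alpha\leqslant1/4$. Let $\mu$ be a simple eigenvalue with unit eigenvector $v$. Put $\sigma^2=v^T\Lambda(v)v$, which is positive by \eqref{pos}, and $L_n=\log(\|X_n-x^*\|/\pi_n(\mu))$. Then, on $\cE_\mu$,
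\[
\frac{L_n}{t_n}\longrightarrow-\frac{\sigma^2}2\quad\text{almost surely},\qquad
L_{n^+}-L_n+\frac{\sigma^2}2\longrightarrow\cN(0,\sigma^2)\quad\text{stably}.
\]
Consequently, for every deterministic positive sequence $(b_n)$, the part of $\cE_\mu$ on which $\|X_n-x^*\|/b_n$ has a finite positive limit is a null set.
\end{theorem}
\begin{proof}
See Appendix \ref{app:slow}.
\end{proof}

\section{Application to logistic regression}\label{sec:logistic}

Let $f_k(x)=\psi_k(\langle x,w_k\rangle)$, where $w_k\in\R^d\setminus\{0\}$ and $\psi_k$ is of class $C^\infty$ with $0<\psi_k''\leqslant M$. This covers least squares. It also covers the logistic loss $\psi_k(t)=\log(1+e^t)-y_kt$ used in the experiments of \citet{bfg}. Form a graph on $\{1,\dots,N\}$ by joining $j$ and $k$ when $\langle w_j,w_k\rangle\neq0$.

\begin{corollary}\label{cor}
Suppose that the $w_k$ span $\R^d$, that the graph is connected, that $f$ has a minimizer $x^*$, and that $X_1\neq x^*$ almost surely. Then $\Pb(\cE_\rho)=1$ for all $c>0$ and $0<\alpha\leqslant1$. In particular, for $\gamma_n=c/n$, both
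\[
n^{c\rho}(X_n-x^*)\qquad\text{and}\qquad n^{2c\rho}\big(f(X_n)-f(x^*)\big)
\]
converge almost surely to finite nonzero limits.
\end{corollary}

\begin{proof}
Each $H_k$ is a positive multiple of $w_kw_k^T$, so Assumptions \ref{as1} and \ref{as2} hold. The function $f$ is strictly convex, and $\|h_k(x)\|^2\leqslant M\|w_k\|^2\langle x,h_k(x)\rangle$. By Lemma \ref{lem:conv}, $X_n\to0$ almost surely.

Call the time $n$ null if $X_n=0$ and $h_k(\phi_{n,k})=0$ for all $k$. Outside $\cE$, almost surely, some time is null. Suppose that $n+1$ is null, and let $k=U_{n+1}$. Then $h_k(X_n)=0$, $h_j(\phi_{n,j})=0$ for $j\neq k$, and
\[
X_n=-\gamma_n(1-1/N)\,h_k(\phi_{n,k}).
\]
The first identity shows that $X_n$ is orthogonal to $w_k$, and the last that it is parallel to $w_k$. Hence $X_n=0$, and $n$ is null. Backward induction gives $X_1=0$. Therefore $\Pb(\cE)=1$.

If $V$ is invariant under every $H_k$, each $w_k$ lies in $V$ or in $V^\perp$. By connectedness, all of them lie in the same one of these two spaces. Thus $V=\R^d$ or $V=\{0\}$. Theorems \ref{th:rate} and \ref{th:select} and a Taylor expansion of $f$ conclude the proof.
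\end{proof}

For these models and $\gamma_n=1/n$, the quantity $\sqrt n\|X_n-x^*\|$ tends almost surely to zero if $\rho>1/2$, to a finite positive limit if $\rho=1/2$, and to infinity if $\rho<1/2$.

\section{Conclusion}

Near a nondegenerate minimizer, the noise of SAGA is smaller than the error by a factor of order $\gamma_n$. For this reason the algorithm keeps the rate of gradient descent, and the existence of an almost sure equivalent is governed by $\sum\gamma_n^4$ rather than $\sum\gamma_n^2$. The noise is nevertheless strong enough to select the slowest eigenvalue and to produce Gaussian fluctuations. Our results are asymptotic, with $N$ and $d$ fixed. The centering in Theorem \ref{th:clt} depends on the whole run, and we have not identified the law of $W$.

\appendix

\section{Some useful existing results}

We use L\'evy's zero--one law, the conditional Borel--Cantelli lemma and the Azuma--Hoeffding inequality in their usual forms. For the next theorem, see \citet[Chapter 2]{hall}.

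\begin{apptheorem}\label{th:mart}
Let $(\xi_n)$ be adapted, with $\E[\xi_{n+1}|\F_n]=0$ and $\|\xi_{n+1}\|$ bounded by a finite $\F_n$-measurable variable. Put $T_n=\sum_{m<n}\E[\|\xi_{m+1}\|^2|\F_m]$. Almost surely, $\sum_{m<n}\xi_{m+1}$ converges on $\{T_\infty<\infty\}$ and is $o(T_n)$ on $\{T_\infty=\infty\}$.
\end{apptheorem}

The following is a special case of the stable martingale central limit theorem; see \citet[Corollary 3.1]{hall} and \citet[Chapter 6]{hausler}.

\begin{apptheorem}\label{th:stable}
Let $k_n\uparrow\infty$. For each $n$, let $(\xi_{n,m})_{m\leqslant k_n}$ be martingale differences in $\R^d$ for the filtration $(\F_m)$, bounded by deterministic constants $\epsilon_n\to0$. If $\sum_m\E[\xi_{n,m}\xi_{n,m}^T|\F_{m-1}]$ converges in probability to a finite random matrix $S$, then $\sum_m\xi_{n,m}\to\cN_d(0,S)$ stably.
\end{apptheorem}

We next give the form of the Lyapunov--Perron estimate that we need.

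\begin{applemma}\label{lem:green}
Let $\theta>0$ not be an eigenvalue of $H$. Put $Q=\sum_{\rho_i<\theta}P_i$ and $C_\theta=\sum_i|\rho_i-\theta|^{-1}$. Let $n$ satisfy $\gamma_n\max(\theta,\rho_J)<1$, and define
\[
p_m=\pi_m(\theta)/\pi_n(\theta),\qquad |y|=\sup_{m\geqslant n}\|y_m\|/p_m.
\]
There is a linear map $\cG$ such that, whenever $|e|<\infty$, the sequence $\cG e$ solves
\begin{equation}\label{lin}
y_{m+1}=(I-\gamma_mH)y_m+\gamma_me_m,\qquad m\geqslant n,
\end{equation}
and $|\cG e|\leqslant C_\theta|e|$. Every solution with $|y|<\infty$ satisfies
\[
|y|\leqslant\|y_n\|+C_\theta|e|,\qquad\|Qy_n\|\leqslant C_\theta|e|.
\]
\end{applemma}

\begin{proof}
Define $P_i(\cG e)_m=\pm\sum_l\gamma_l\,\pi_m(\rho_i)\,\pi_{l+1}(\rho_i)^{-1}P_ie_l$. We use the sign $+$ and the range $n\leqslant l<m$ if $\rho_i>\theta$, and the sign $-$ and the range $l\geqslant m$ if $\rho_i<\theta$. The telescoping identity
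\[
(\rho_i-\theta)\gamma_l\frac{\pi_l(\theta)}{\pi_{l+1}(\rho_i)}=\frac{\pi_{l+1}(\theta)}{\pi_{l+1}(\rho_i)}-\frac{\pi_l(\theta)}{\pi_l(\rho_i)}
\]
gives $|P_i\cG e|\leqslant|e|/|\rho_i-\theta|$, and $\cG e$ solves \eqref{lin} by substitution. If $y$ is a solution with $|y|<\infty$, then $y-\cG e$ is a homogeneous solution of finite norm. Its components with $\rho_i<\theta$ must vanish, so its $m$-th term is $\sum_{\rho_i>\theta}\pi_m(\rho_i)\pi_n(\rho_i)^{-1}P_iy_n$. Both bounds follow.
\end{proof}

The last lemma is a routine variant of the Lyapunov arguments of \citet{defazio} and \citet{bfg}.

\begin{applemma}\label{lem:conv}
Let $F(x)=\langle x-x^*,\nabla f(x)\rangle$. Suppose that $F(x)>0$ for $x\neq x^*$, and that $N^{-1}\sum_k\|h_k(x)\|^2\leqslant CF(x)$ for some constant $C$ and all $x$. Then $X_n\to x^*$ almost surely, for every $0<\alpha\leqslant1$.
\end{applemma}

\begin{proof}
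Condition on $X_0,X_1$, and put $A_n=N^{-1}\sum_k\|h_k(\phi_{n,k})\|^2$. The search direction has conditional second moment at most $2CF(X_n)+2A_n$, and
\[
\E[A_{n+1}|\F_n]\leqslant CF(X_n)/N+(1-1/N)A_n.
\]
Hence $T_n=\|X_n\|^2+3N\gamma_n^2A_n$ satisfies
\[
\E[T_{n+1}|\F_n]\leqslant T_n-(2-5C\gamma_n)\gamma_nF(X_n)-\gamma_n^2A_n.
\]
By supermartingale convergence, almost surely $T_n$ converges and the series $\sum\gamma_n^2A_n$ and $\sum\gamma_nF(X_n)$ are finite. Thus $\|X_n\|$ converges and $\liminf F(X_n)=0$. Since $F$ is continuous and positive away from zero, $\|X_n\|\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We first show that the stored points are comparable to the current error infinitely often, and then that this property persists. A \emph{word} is a finite sequence of indices.

\medskip
\noindent\textbf{Step 1.} Let $S_n=\|X_n\|+\gamma_n\max_k\|h_k(\phi_{n,k})\|$. If $S_n=0$, all later iterates vanish. Hence, by \eqref{age}, we have $0<S_n\to0$ almost surely on $\cE$. Moreover, $S_{n+1}\leqslant3S_n$ whenever $L\gamma_n\leqslant1$ and $X_n$ lies in the neighborhood of Assumption \ref{as1}.

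Suppose that $n$ is large and $S_n$ is small, with deterministic thresholds, and write $y_l=h_l(\phi_{n,l})$. Prescribe $(U_{n+1},\dots,U_{n+N+1})$ to be a word containing every index, and let $\tau_l$ be the first position of $l$ in it. The entry $y_l$ enters the average in \eqref{saga} during $\tau_l$ steps, and is subtracted from the search direction once. All newly computed values of the $h_l$ are $O(S_n)$. Therefore
\begin{equation}\label{flush}
X_{n+N+1}=X_n+\gamma_n\sum_{l=1}^N\Big(1-\frac{\tau_l}N\Big)y_l+O\big((\gamma_n+1/n)S_n\big),
\end{equation}
with a deterministic constant.

Choose $k$ maximizing $\|y_k\|$, and $j\neq k$. Consider the two words which list the indices other than $k$ in increasing order and end with $(k,k)$ or with $(j,k)$. Let $z,z'$ be the corresponding main terms in \eqref{flush}, and put $Z=\max(\|z\|,\|z'\|)$. Then
\[
z-z'=\gamma_ny_k/N,\qquad\|z-X_n\|\leqslant N\gamma_n\|y_k\|.
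\]
It follows that $S_n\leqslant(1+2N+2N^2)Z\leqslant4N^2Z$. For one of the two words, we thus have $\|X_{n+N+1}\|\geqslant S_n/(8N^2)$. At the end of either word, every stored point has norm at most $3^NS_n$.

Put $K=8N^23^N$. If $S_n>0$, then with conditional probability at least $N^{-N-1}$, the time $m=n+N+1$ satisfies
\begin{equation}\label{good}
X_m\neq0,\qquad\max_k\|\phi_{m,k}\|\leqslant K\|X_m\|.
\end{equation}
The conditional Borel--Cantelli lemma, applied to consecutive blocks of length $N+1$, shows that \eqref{good} holds infinitely often, almost surely on $\cE$.

\medskip
\noindent\textbf{Step 2.} Choose $m$ satisfying \eqref{good}, so large that for all $n\geqslant m$ the iterates and stored points lie in the neighborhood of Assumption \ref{as1}, \eqref{age} holds, and $5KL\sum_{n-\ell_n\leqslant i<n}\gamma_i\leqslant1/2$. We prove by induction that
\begin{equation}\label{cone}
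\max_k\|\phi_{n,k}\|\leqslant2K\|X_n\|\qquad\text{for all }n\geqslant m.
\end{equation}
If \eqref{cone} holds at the times $m\leqslant i<n$, then \eqref{saga} gives
\begin{equation}\label{incr}
\|X_{i+1}-X_i\|\leqslant5KL\gamma_i\|X_i\|,\qquad m\leqslant i<n.
\end{equation}
Fix $k$ and let $i=\max(m,n-a_{n,k})$. Since $n-i\leqslant\ell_n$, \eqref{incr} implies $\|X_n\|\geqslant\|X_i\|/2$. Also, either $\phi_{n,k}=X_i$, or $i=m$ and $\phi_{n,k}=\phi_{m,k}$. In both cases $\|\phi_{n,k}\|\leqslant K\|X_i\|$, which proves \eqref{cone}. Together, \eqref{cone} and \eqref{incr} give the first assertion of the lemma.

\medskip
\noindent\textbf{Step 3.} By \eqref{incr}, $\|X_i-X_n\|=O(\gamma_n\ell_n\|X_n\|)$ uniformly for $n-\ell_n\leqslant i\leqslant n$. Under Assumption \ref{as2}, the $h_k$ are Lipschitz near zero, so $\varepsilon_{n+1}=o(\|X_n\|)$. Returning to \eqref{rec}, we obtain
\[
X_{i+1}-X_i=-\gamma_n\big(HX_n+o(\|X_n\|)\big)
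\]
uniformly in the same range. Summing over $n-a_{n,k}\leqslant i<n$ gives \eqref{key1}. The continuity of $\nabla^2f_k$ then gives \eqref{key2}. \qed

\section{Proof of Theorem \ref{th:select}}\label{app:select}

If $\mu=\rho$, take $V=\R^d$. Otherwise, choose $\theta<\mu$ above all the eigenvalues smaller than $\mu$, and let $Q=\sum_{\rho_i<\theta}P_i$. For $j\neq k$, put
\[
B_{jk}=\frac1N(H_k-4H_j)H.
\]
Let $u_n=X_n/\|X_n\|$. We shall prove that for any $r\geqslant1$ and any matrices $B_1,\dots,B_r$ of this form,
\begin{equation}\label{claim}
QB_r\cdots B_1u_n\longrightarrow0\qquad\text{almost surely on }\cE_\mu.
\end{equation}

Let us first deduce the theorem. Take an outcome in $\cE_\mu$ for which these countably many limits hold, and a limit point $v$ of $(u_n)$. Then $v\neq0$ and $Hv=\mu v$. The span $V$ of $v$ and of all the vectors $B_r\cdots B_1v$ lies in $\ker Q$ and is invariant under every $B_{jk}$. Since $4B_{jk}+B_{kj}=-15H_jH/N$, it is invariant under every $H_jH$, hence under their mean $H^2$. As $H$ is positive definite, $H^{-1}$ is a polynomial in $H^2$. So $V$ is invariant under every $H_j$. Since $v\in V\subset\ker Q$, the smallest eigenvalue of $H$ on $V$ is $\mu$.

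To prove \eqref{claim}, we compare $2^r$ runs which differ in at most $r$ indices.

\medskip
\noindent\textbf{Step 1: a common continuation.} Let $\omega$ be the word $(1,\dots,N)$. If $B_i=B_{jk}$, define two blocks of length $b=3N+5$ by
\[
\mathsf w_i^0=\omega\,\omega\,(j,k,j,k,j)\,\omega,\qquad\mathsf w_i^1=\omega\,\omega\,(j,k,k,k,j)\,\omega.
\]
For $\sigma\in\{0,1\}^r$, let $\mathsf w^\sigma=\mathsf w_1^{\sigma_1}\cdots\mathsf w_r^{\sigma_r}$. Put $n'=n+rb$, and consider the increasing events
\[
\cA_n=\big\{\|X_m\|\leqslant\pi_m(\theta)\text{ and }\max_ka_{m,k}\leqslant\ell_m\text{ for all }m\geqslant n\big\}.
\]
By \eqref{age} and \eqref{lograte}, their union contains almost all of $\cE_\mu$. L\'evy's zero--one law, applied to each of them, shows that $\Pb(\cA_n|\F_n)\to1$ almost surely on $\cE_\mu$.

Fix an outcome in $\cE_\mu$ for which this limit, \eqref{age} and Lemma \ref{lem:key} hold. For large $n$, we have $\Pb(\cA_n^c|\F_n)<2^{-r}N^{-rb}$. Given also that the next $rb$ indices form $\mathsf w^\sigma$, the probability of $\cA_n^c$ is less than $2^{-r}$. By a union bound, there is one sequence of indices $(U_m)_{m>n'}$ with the following property. For every $\sigma$, the run $X^\sigma$ which uses the actual past up to time $n$, then $\mathsf w^\sigma$, then this sequence, satisfies the inequalities defining $\cA_n$.

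The rest of the argument is deterministic. The symbols $O$ and $o$ refer to $n\to\infty$, and are uniform in $m$ and $\sigma$.

\medskip
\noindent\textbf{Step 2: differences at time $n'$.} Let $D_i$ be the operator which subtracts the value at $\sigma_i=0$ from the value at $\sigma_i=1$. For $S=\{i_1<\dots<i_l\}\subset\{1,\dots,r\}$, put
\[
D_S=D_{i_1}\cdots D_{i_l},\qquad B_S=B_{i_l}\cdots B_{i_1},\qquad\delta_S=\|X_n\|\gamma_n^{2|S|}.
\]
Empty products are the identity, and the coordinates of $\sigma$ outside $S$ are arbitrary. We claim that
\begin{equation}\label{mixed}
D_SX_m^\sigma=\delta_S\big(B_Su_n+o(1)\big),\qquad n'-N\leqslant m\leqslant n'.
\end{equation}

Introduce parameters $\mathbf p=(\gamma,\eta,t_1,\dots,t_{rb})$ near $\mathbf p_0=(0,0,1,\dots,1)$. Consider the algorithm with steps $\gamma t_1,\dots,\gamma t_{rb}$ and vector fields
\[
h_k^\eta(x)=\int_0^1\nabla^2f_k(s\eta x)\,x\,ds.
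\]
These fields are smooth in $(\eta,x)$. They equal $h_k(\eta x)/\eta$ for $\eta\neq0$, and $H_kx$ for $\eta=0$. Write $h^\eta$ for their mean, $z=(x,\phi_1,\dots,\phi_N)$ for the state, and $\iota(x)=(x,\dots,x)$. Running the block $\mathsf w_i^0$ or $\mathsf w_i^1$ defines a map $F_i^0$ or $F_i^1$ on states. For $z$ in a bounded set and $\mathbf p$ near $\mathbf p_0$, these maps are smooth in $(\mathbf p,z)$. Both equal $\iota(x)$ when $\gamma=0$.

We expand them in $\gamma$. All iterates in a block are $x+O(\gamma)$. After the first $\omega$, the stored points are also $x+O(\gamma)$. From then on, the increment at a step of size $\gamma t$ is $-\gamma t\,h^\eta(x)+O(\gamma^2)$, whatever the index. The iterates in the two blocks therefore differ by $O(\gamma^2)$. Each final state consists of the last $N+1$ iterates, in the same order. By Taylor's formula with integral remainder,
\[
F_i^1-F_i^0=\gamma^2G_i
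\]
for a smooth map $G_i$.

To compute $G_i$ at $\mathbf p_0$, set $\eta=0$ and $t_1=\dots=t_{rb}=1$. After the second $\omega$, we have $X_m-\phi_{m,l}=-\gamma a_{m,l}Hx+O(\gamma^2)$, so that
\[
X_{m+1}=(I-\gamma H)X_m+\gamma^2\sum_{l=1}^Na_{m,l}\Big(\one_{\{U_{m+1}=l\}}-\frac1N\Big)H_lHx+O(\gamma^3).
\]
The coefficients in the two blocks differ only for $l\in\{j,k\}$, and only at the last three letters of the five-letter segment. The table lists the ages just before these letters, and the sums of the coefficients over these three steps.
\[
\begin{array}{c|c|c|c|c}
&\text{letters}&(a_j,a_k)&\text{sum for }j&\text{sum for }k\\\hline
\mathsf w_i^0&j,k,j&(2,1),(1,2),(2,1)&4-5/N&2-4/N\\
\mathsf w_i^1&k,k,j&(2,1),(3,1),(4,1)&4-9/N&2-3/N
\end{array}
\]
From the end of the segment to the end of the block, the iterates thus differ by $\gamma^2B_ix+O(\gamma^3)$. Hence $G_i(\mathbf p_0,z)=\iota(B_ix)$.

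Now define the smooth map
\[
\Psi(\mathbf p,z,\tau)=(F_r^0+\tau_rG_r)\circ\dots\circ(F_1^0+\tau_1G_1)(z).
\]
At $\mathbf p_0$, it equals $\iota\big((I+\tau_rB_r)\cdots(I+\tau_1B_1)x\big)$. Its mixed derivative in $(\tau_i)_{i\in S}$ therefore satisfies $\partial_S\Psi(\mathbf p_0,z,0)=\iota(B_Sx)$.

Let $\mathbf p_n$ be given by $\gamma=\gamma_n$, $\eta=\|X_n\|$ and $t_l=\gamma_{n+l-1}/\gamma_n$. Let $z_n$ be the actual state at time $n$ divided by $\|X_n\|$. Then $\mathbf p_n\to\mathbf p_0$, and $z_n=\iota(u_n)+o(1)$ by \eqref{key1}. The state of $X^\sigma$ at time $n'$ is $\|X_n\|\Psi(\mathbf p_n,z_n,\gamma_n^2\sigma)$. Its image under $D_S$ is $\delta_S$ times the average of $\partial_S\Psi(\mathbf p_n,z_n,\cdot)$ over a face of $[0,\gamma_n^2]^r$. Uniform continuity on compact sets proves \eqref{mixed}.

\medskip
\noindent\textbf{Step 3: differences after time $n'$.} Put $p_m=\pi_m(\theta)/\pi_{n'}(\theta)$ and
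\[
M_S=\max_\sigma\sup_{m\geqslant n'-N}\|D_SX_m^\sigma\|/p_m.
\]
This is finite by Step 1. We prove by induction on $|S|$, starting from $S=\emptyset$, that
\begin{equation}\label{induct}
M_S=O(\delta_S),\qquad QD_SX_{n'}^\sigma=o(\delta_S).
\end{equation}

Write $K_S=M_S+\delta_S$ and $R_k(x)=h_k(x)-H_kx$. We first show that
\begin{equation}\label{rem}
\|D_SR_k(X_m^\sigma)\|\leqslant o(1)K_S\,p_m,\qquad m\geqslant n'-N.
\end{equation}
For $S=\emptyset$, this follows from $R_k(x)=O(\|x\|^2)$ and $\|X_m^\sigma\|\leqslant\pi_n(\theta)$. For $S\neq\emptyset$, let $x(\tau)$ be the multi-affine function on $[0,1]^r$ which equals $X_m^\sigma$ at each vertex $\sigma$. Then $\|x(\tau)\|\leqslant\pi_n(\theta)$. Each $\partial_Tx(\tau)$ is a convex combination of the vectors $D_TX_m^\sigma$, so its norm is at most $M_Tp_m$. The difference $D_SR_k(X_m^\sigma)$ is an average of
\[
\partial_S(R_k\circ x)=\sum_{\{T_1,\dots,T_l\}}R_k^{(l)}(x)\big[\partial_{T_1}x,\dots,\partial_{T_l}x\big],
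\]
where the sum runs over the partitions of $S$. The term with $l=1$ is $o(1)M_Sp_m$, because $R_k'(0)=0$. By the induction hypothesis and the boundedness of $p_m$, each other term is $O(\|X_n\|^2\gamma_n^{2|S|})p_m=o(\delta_S)p_m$. This proves \eqref{rem}.

For $m\geqslant n'$, the indices $U_{m+1}$ and the ages $a_{m,k}$ do not depend on $\sigma$, and $m-a_{m,k}\geqslant n'-N$. Moreover, $p_i/p_m\to1$ and $\gamma_i/\gamma_m\to1$ uniformly for $m-\ell_m\leqslant i\leqslant m$. Applying $D_S$ to \eqref{rec} and using \eqref{rem}, we see that $y_m=D_SX_m^\sigma$ solves \eqref{lin} from time $n'$, with
\begin{equation}\label{forcing}
\|e_m\|\leqslant C\max_k\|y_m-y_{m-a_{m,k}}\|+o(1)K_S\,p_m.
\end{equation}
In particular $\|e_m\|=O(K_Sp_m)$, and so $\|y_{m+1}-y_m\|=O(\gamma_mK_Sp_m)$ for $m\geqslant n'$. For $n'-N\leqslant m<n'$, the increments are $o(\delta_S)$ by \eqref{mixed}. Adding at most $\ell_m$ increments of the first kind and $N$ of the second, we get
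\[
\|y_m-y_{m-a_{m,k}}\|\leqslant\big(O(\gamma_m\ell_m)+o(1)\big)K_S\,p_m.
\]
Thus \eqref{forcing} improves to $|e|=o(K_S)$. Lemma \ref{lem:green}, applied from time $n'$, and \eqref{mixed} give
\[
M_S\leqslant O(\delta_S)+o(1)(M_S+\delta_S),\qquad\|Qy_{n'}\|\leqslant o(1)(M_S+\delta_S).
\]
Since $M_S$ is finite, \eqref{induct} follows. Comparing \eqref{induct} with \eqref{mixed} for $S=\{1,\dots,r\}$ proves \eqref{claim}. \qed

\section{Proof of Theorem \ref{th:clt}}\label{app:clt}

We start with a limit theorem for the normalized noise, which is also used in Appendix \ref{app:slow}.

\begin{applemma}\label{lem:noise}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Let $(\nu_m)$ be an adapted sequence of nonzero real variables such that $X_m/\nu_m\to w$ almost surely on $\cE_\mu$, and set $w=0$ outside $\cE_\mu$. There are martingale differences $(\zeta_m)$ with $\|\zeta_{m+1}\|\leqslant2\log^2m$ and the following properties.
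\begin{enumerate}[label=(\roman*)]
\item Almost surely on $\cE_\mu$, $\varepsilon_{m+1}=-\gamma_m\nu_m\zeta_{m+1}$ for all large $m$.
\item The Ces\`aro means of $C_m=\E[\zeta_{m+1}\zeta_{m+1}^T|\F_m]$ converge almost surely to $\Lambda(w)$.
\item Let $A_{n,m}$ be deterministic matrices with $\sum_m\|A_{n,m}\|^2\log^4m<\infty$ for each $n$. Suppose that
\[
\sup_m\|A_{n,m}\|\log^2(m+1)\to0,\qquad\sum_mA_{n,m}GA_{n,m}^T\to\mathcal S(G)
\]
for every symmetric matrix $G$. Then $\sum_mA_{n,m}C_mA_{n,m}^T\to\mathcal S(\Lambda(w))$ in probability, and $\sum_mA_{n,m}\zeta_{m+1}\to\cN(0,\mathcal S(\Lambda(w)))$ stably.
\end{enumerate}
\end{applemma}

\begin{proof}
Extend $(U_n)$ to an independent sequence indexed by $\mathbb Z$, and let
\[
\hat a_{m,k}=\min\{t\geqslant1:U_{m-t+1}=k\}.
\]
The sequence of vectors $(\hat a_m)$ is stationary and ergodic, and almost surely $a_m=\hat a_m$ for large $m$. Each coordinate is geometric, with mean $N$ and second moment $N(2N-1)$. For $j\neq k$, conditioning on the last index shows that $g=\E[\hat a_{m,j}\hat a_{m,k}]$ satisfies
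\[
g=\frac2N(N+1)+\Big(1-\frac2N\Big)(g+2N+1).
\]
Hence, for all $j,k$,
\begin{equation}\label{moments}
\E[\hat a_{m,j}\hat a_{m,k}]=\frac{N(2N-1)}2\big(1+\one_{\{j=k\}}\big).
\end{equation}
The variables $\min(\hat a_{m+t,k},t)$, $1\leqslant k\leqslant N$, are jointly independent of $\hat a_m$. Because the ages have geometric tails, the centered products $Z_m^{jk}=\hat a_{m,j}\hat a_{m,k}-\E[\hat a_{m,j}\hat a_{m,k}]$ therefore have summable autocovariances.

Put $b_{m,k}=-\Delta_{m,k}/(\gamma_m\nu_m)$. Define $\zeta_{m+1}=-\varepsilon_{m+1}/(\gamma_m\nu_m)$ on the $\F_m$-measurable event
\[
\big\{\Pb(\cE_\mu|\F_m)>1/2,\ \max_k\|b_{m,k}\|\leqslant\log^2m\big\},
\]
and $\zeta_{m+1}=0$ elsewhere. On $\cE_\mu$, \eqref{key2} gives $b_{m,k}=a_{m,k}(b_k+o(1))$ with $b_k=H_kHw$. By \eqref{age} and L\'evy's zero--one law, the above event almost surely holds for all large $m$ on $\cE_\mu$, and fails for all large $m$ outside $\cE_\mu$. This proves (i). It also gives, almost surely,
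\[
C_m=\frac1N\sum_k\hat a_{m,k}^2b_kb_k^T-\frac1{N^2}\sum_{j,k}\hat a_{m,j}\hat a_{m,k}b_jb_k^T+o(1)\|\hat a_m\|^2.
\]
Replacing the products of ages by their means \eqref{moments} yields exactly \eqref{Lambda}. Thus
\begin{equation}\label{Cm}
C_m=\Lambda(w)+\sum_{j,k}Z_m^{jk}G_{jk}+o(1)\|\hat a_m\|^2,
\end{equation}
where the random matrices $G_{jk}$ do not depend on $m$. The ergodic theorem gives (ii).

For (iii), taking $G=I$ shows that $\sum_m\|A_{n,m}\|^2$ is bounded, and hence $\sum_m\|A_{n,m}\|^4\to0$. A sum of the $Z_m^{jk}$ weighted by products of two entries of $A_{n,m}$ has variance $O(\sum_m\|A_{n,m}\|^4)$. So the middle term of \eqref{Cm} contributes $o(1)$ in probability. The same is true of the last term, because $\sum_m\|A_{n,m}\|^2\|\hat a_m\|^2$ is bounded in $\mathbf L^1$ and each of its terms tends to zero. This proves the convergence of the conditional covariances. Finally, choose $k_n\uparrow\infty$ such that $\sum_{m>k_n}\|A_{n,m}\|^2\log^4m\to0$. The terms with $m>k_n$ are negligible in $\mathbf L^2$, and Theorem \ref{th:stable} applies to the others.
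\end{proof}

We now prove the theorem. Write $\pi_n=\pi_n(\mu)$, and apply Lemma \ref{lem:noise} with $\nu_n=\pi_n$ and $w=W$. On $\cE_\mu$, for large $n$,
\begin{equation}\label{Xlin}
X_{n+1}=(I-\gamma_nH)X_n+\gamma_n^2\pi_n\zeta_{n+1}-\gamma_nR(X_n).
\end{equation}

\noindent\textbf{Step 1: the linear fluctuation.} Fix $n_0$ with $\gamma_{n_0}\rho_J<1$. Call $i$ \emph{forward} if $\kappa_i>0$, or if $\kappa_i=0$ and $\alpha=1$. Call it \emph{backward} otherwise. For $n\geqslant n_0$, put
\[
k_i(n,m)=\gamma_m^2\,\frac{\pi_n(\rho_i)\,\pi_m}{\pi_{m+1}(\rho_i)\,\pi_n}\times
\begin{cases}\one_{\{n_0\leqslant m<n\}}&\text{if $i$ is forward},\\-\one_{\{m\geqslant n\}}&\text{if $i$ is backward},\end{cases}
\]
and
\[
Y_n=\pi_n\sum_m\sum_ik_i(n,m)P_i\zeta_{m+1}.
\]
The estimates below show that these martingale series converge in $\mathbf L^2$ and almost surely. By construction,
\begin{equation}\label{Ylin}
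Y_{n+1}=(I-\gamma_nH)Y_n+\gamma_n^2\pi_n\zeta_{n+1}.
\end{equation}

If $\kappa_i\kappa_j<0$, the kernels $k_i$ and $k_j$ have disjoint supports. If $\kappa_i\kappa_j>0$, put $z_m=m^{-3\alpha}\pi_m^2/(\pi_m(\rho_i)\pi_m(\rho_j))$. Then
\[
z_{m+1}-z_m=(\kappa_i+\kappa_j+o(1))\,m^{-\alpha}z_m,
\]
so $z_m$ tends to infinity in the forward case and to zero in the backward case. On the common support,
\begin{equation}\label{kernel}
n^{3\alpha}k_i(n,m)k_j(n,m)=c^4m^{-\alpha}\frac{z_m}{z_n}\big(1+O(\gamma_m)\big).
\end{equation}
Summing and telescoping gives
\begin{equation}\label{kernelsum}
n^{3\alpha}\sum_mk_i(n,m)k_j(n,m)\longrightarrow\frac{c^4}{|\kappa_i+\kappa_j|}.
\end{equation}
Take $j=i$. On the support, $z_m/z_n\leqslant C(m/n)^\epsilon$ for some $\epsilon\in(0,\alpha)$ in the forward case, and $z_m/z_n\leqslant C$ in the backward case. By \eqref{kernel},
\[
\sup_mn^{3\alpha}k_i(n,m)^2\log^4(m+1)\longrightarrow0.
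\]

Now let $\kappa_i=0$. If $\alpha<1$, then $k_i(n,m)=-\gamma_m^2/(1-\mu\gamma_m)$ for $m\geqslant n$. If $\alpha=1$, then $m\,n^3k_i(n,m)^2$ is bounded for $n_0\leqslant m<n$, and tends to $c^4$ as $m\to\infty$, uniformly in $n>m$. In both cases,
\[
v_n^2\sum_mk_i(n,m)^2\longrightarrow c^4,\qquad\sup_mv_n^2k_i(n,m)^2\log^4(m+1)\longrightarrow0.
\]

Repeating these summations with the extra factor $\log^4m$ gives, for every $i$,
\[
\sum_mk_i(n,m)^2\log^4m=O(n^{1-4\alpha}\log^5n).
\]
For $\kappa_i\neq0$, this follows by replacing $z_m$ with $z_m\log^4m$ in the proof of \eqref{kernelsum}, since $n^{-3\alpha}\leqslant n^{1-4\alpha}$. Lemma \ref{lem:noise}(iii) now proves \eqref{clt1} and \eqref{clt2} with $Y_n$ in place of $X_n-x_n$. In addition, the Azuma--Hoeffding inequality and the Borel--Cantelli lemma give
\begin{equation}\label{Ybound}
\|Y_n\|=O\big(\pi_nn^{1/2-2\alpha}\log^3n\big)\qquad\text{almost surely}.
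\end{equation}
Since $v_n=O(n^{3\alpha/2})$, it remains to find $(x_n)$ such that, almost surely on $\cE_\mu$,
\begin{equation}\label{goal}
X_n-x_n-Y_n=o(\pi_nn^{-3\alpha/2}).
\end{equation}

\noindent\textbf{Step 2: the centering (i).} Choose $\theta\in(\mu,(1+\beta)\mu)$ such that $(\mu,\theta]$ contains no eigenvalue. If $\alpha=1$, the hypotheses allow us to require also $\theta>\mu+3/(2c)$. In both cases $\pi_n(\theta)=o(\pi_nn^{-3\alpha/2})$.

By \eqref{Xlin} and \eqref{Ylin}, $X_n-Y_n$ eventually solves \eqref{lin} with $e_n=-R(X_n)=O(\pi_n(\theta))$. Lemma \ref{lem:green} gives
\[
X_n-Y_n=\sum_i\pi_n(\rho_i)W_i+O(\pi_n(\theta))
\]
for some vectors $W_i$ in the ranges of the $P_i$. By \eqref{equiv} and \eqref{Ybound}, the left side divided by $\pi_n$ tends to $W$. Hence $W_i=0$ for $\rho_i<\mu$, and $W_i=W$ for $\rho_i=\mu$. The other terms are $O(\pi_n(\theta))$, so \eqref{goal} holds with $x_n=\pi_nW$.

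\medskip
\noindent\textbf{Step 3: the centering (ii).} Let $\alpha=1$. Choose $0<\delta<c\beta\mu$ such that $\theta=\mu+(3/2+\delta)/c$ is not an eigenvalue. Then $\pi_m(\theta)$ is of exact order $\pi_mm^{-3/2-\delta}$. By \eqref{Xlin} and \eqref{Ylin}, the sequence $x_m=X_m-Y_m-y_m$ is a gradient descent trajectory from a late time $n$ if $y$ solves \eqref{lin} with
\[
e_m(y)=R(X_m-Y_m-y_m)-R(X_m).
\]
Let $\mathcal B$ be the set of sequences with $\|y_m\|\leqslant\pi_m(\theta)$ for all $m\geqslant n$. It is complete for the norm of Lemma \ref{lem:green}. For $y\in\mathcal B$, both arguments of $R$ lie in a ball of radius $O(\pi_m)$ about zero. By Assumption \ref{as2}, $R$ has Lipschitz constant $O(m^{-c\beta\mu})$ on this ball. Using \eqref{Ybound}, we obtain for $y,y'\in\mathcal B$
\[
\|e_m(y)\|\leqslant Cm^{\delta-c\beta\mu}(\log^3m)\,\pi_m(\theta),\qquad
\|e_m(y)-e_m(y')\|\leqslant Cm^{-c\beta\mu}\|y_m-y'_m\|,
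\]
where the finite random constant $C$ does not depend on $n$.

For $n$ large enough, $y\mapsto\cG e(y)$ is therefore a contraction of $\mathcal B$ into itself. The time $n$ can be chosen measurably, and the fixed point is measurable as the limit of the iterations started at zero. This fixed point defines $x_m$ for $m\geqslant n$, and we set $x_m=0$ for $m<n$. Then $X_m-x_m-Y_m=O(\pi_m(\theta))$, which proves \eqref{goal}. \qed

\section{Proof of Theorem \ref{th:slow}}\label{app:slow}

Let $\nu_m=\langle X_m,v\rangle$, replaced by $1$ when it vanishes. Since $\mu$ is simple, Theorem \ref{th:rate}(i) gives $X_m/\nu_m\to v$ on $\cE_\mu$. We may therefore replace $L_m$ by $\log(|\nu_m|/\pi_m(\mu))$, which differs from it by $o(1)$.

Apply Lemma \ref{lem:noise} with $w=v$ on $\cE_\mu$. Put $\chi_{m+1}=\langle v,\zeta_{m+1}\rangle$ and $g_m=\gamma_m^2/(1-\mu\gamma_m)$. All sums below start at a deterministic index from which $\mu\gamma_m<1$. On $\cE_\mu$, for large $m$,
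\[
L_{m+1}-L_m=\log\big(1+g_m\chi_{m+1}+O(\gamma_m\|X_m\|^\beta)\big).
\]
Here $|\chi_{m+1}|\leqslant2\log^2m$, and by \eqref{lograte} $\|X_m\|$ decreases faster than any power of $m$. Hence
\begin{equation}\label{Linc}
L_{m+1}-L_m=g_m\chi_{m+1}-\tfrac12\gamma_m^4\chi_{m+1}^2+o(\gamma_m^4).
\end{equation}

By Lemma \ref{lem:noise}(ii), the Ces\`aro means of $\E[\chi_{m+1}^2|\F_m]$ tend to $\sigma^2$ on $\cE_\mu$. The martingale differences $\chi_{m+1}^2-\E[\chi_{m+1}^2|\F_m]$ are bounded by $4\log^4m$, so their Ces\`aro means tend to zero by Theorem \ref{th:mart} and Kronecker's lemma. The weights $\gamma_m^4$ decrease and have infinite sum. Abel summation thus gives, almost surely on $\cE_\mu$,
\[
\sum_{m<n}g_m^2\,\E[\chi_{m+1}^2|\F_m]\sim\sigma^2t_n,\qquad\sum_{m<n}\gamma_m^4\chi_{m+1}^2\sim\sigma^2t_n.
\]
By Theorem \ref{th:mart}, $\sum_{m<n}g_m\chi_{m+1}=o(t_n)$. Summing \eqref{Linc} proves the first limit.

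Next, apply Lemma \ref{lem:noise}(iii) with $A_{n,m}=g_mv^T\one_{\{n\leqslant m<n^+\}}$. Since $\sum_{n\leqslant m<n^+}g_m^2\to1$, we obtain on $\cE_\mu$
\[
\sum_{n\leqslant m<n^+}g_m\chi_{m+1}\to\cN(0,\sigma^2)\ \text{ stably},\qquad
\sum_{n\leqslant m<n^+}\gamma_m^4\,\E[\chi_{m+1}^2|\F_m]\to\sigma^2\ \text{ in probability}.
\]
Removing the conditional expectation changes the last sum by a martingale of variance $O(\sup_{m\geqslant n}\gamma_m^4\log^8m)=o(1)$. Summing \eqref{Linc} over $n\leqslant m<n^+$ proves the second limit.

Finally, suppose that $\|X_n\|/b_n$ has a finite positive limit on an event $A\subset\cE_\mu$ of positive probability. On $A$, the difference $L_{n^+}-L_n$ is a deterministic sequence plus $o(1)$. The modulus of its characteristic function given $A$ then tends to $1$. By stable convergence, this modulus tends to $e^{-\sigma^2u^2/2}$ at each $u\in\R$, a contradiction. \qed

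\end{document}
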